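\documentclass[10pt,letterpaper,twocolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
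\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Regularization by denoising without Jacobian symmetry: the exponential cost of a Bayesian model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regularization by denoising (RED) yields tractable Bayesian inference when the denoiser is contractive and has a symmetric Jacobian. Off-the-shelf denoisers are only approximately symmetric. We show that no efficient black-box algorithm closes this gap, whatever prior it attaches to the denoiser. Consider contractive, homogeneous denoisers on $\R^n$ whose Jacobian has asymmetry at most $\delta$ in operator norm. Suppose that an algorithm is roughly correct on symmetric denoisers and that, for each denoiser, it stays within relative error $c\delta$ of the posteriors of \emph{some} prior. Then it needs $n^{-1}\exp(c\delta^2n)$ calls to the denoiser, even if the calls return derivatives. The same holds for posterior means and MAP estimates. Both thresholds are sharp up to constants. The unadjusted Langevin algorithm reaches error $C\delta$ with a number of calls independent of $n$, and a Metropolis chain samples the RED posterior with $Cn^4\exp(C\delta^2n)$ calls. The lower bound follows from a structure theorem: an efficient Bayesian algorithm cannot respond to a randomly oriented change of the denoiser supported away from white noise.
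\end{abstract}

\section{Introduction}
Consider the recovery of an image $\bx\in\R^n$ from a measurement $\by\in\R^m$ with likelihood
\begin{equation}\label{eq:lik}
p(\by|\bx)\propto e^{-f(\bx,\by)},\qquad f(\bx,\by)=\frac{\|\bA\bx-\by\|^2}{2\sigma^2}.
\end{equation}
Deblurring, inpainting and super-resolution all have this form. A prior $p(\bx)\propto\exp[-\beta g(\bx)]$ leads to the posterior
\begin{equation}\label{eq:post}
p(\bx|\by)\propto\exp[-f(\bx,\by)-\beta g(\bx)],
\end{equation}
from which one reports samples, the mean, or a maximum a posteriori (MAP) estimate. These outputs are Bayesian because a single prior serves for every measurement.

Plug-and-play (PnP) methods \cite{venkat} and regularization by denoising (RED) \cite{romano} replace a hand-made potential $g$ by calls to a denoiser $\sD$. Laumont \emph{et al.} \cite{laumont} used this idea for sampling. Faye, Fall and Dobigeon \cite{faye} turned the RED potential into a prior and proposed a Langevin-within-split Gibbs sampler for its posterior, which was developed further in \cite{faye2,nguyen}. These algorithms use the residual $\bx-\sD(\bx)$ as the gradient of the potential. This requires the Jacobian of $\sD$ to be symmetric, and Reehorst and Schniter \cite{reehorst} observed that common denoisers fail the requirement. For the network DRUNet \cite{zhang}, the asymmetry measured in \cite{faye} is small but not zero.

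The literature has dealt with this in three ways. One can give up the prior and describe the output as an equilibrium or as the solution of a monotone inclusion \cite{buzzard,pesquet}. One can assume that $\sD$ is close to an ideal denoiser and bound the resulting bias \cite{laumont,renaud}. Or one can train a new network that is a gradient by construction \cite{hurault,fang}. None of these decides whether the original aim can be met: to take the denoiser as it is, attach a prior to it, and carry out inference under that prior at a reasonable cost. The obstruction in \cite{reehorst} only says that the residual itself is not a gradient. It leaves room for repairs, such as projecting the residual onto gradient fields, smoothing it, convexifying the potential, or adding a Metropolis correction.

This paper proves that every such repair has exponential cost in the worst case, and determines the order of the exponent. Section~\ref{sec:model} defines what it means for an algorithm to be Bayesian, up to a defect $\epsilon$, without prescribing its prior. Section~\ref{sec:main} shows that an algorithm which makes $N$ calls, tolerates asymmetry $\delta$, and is roughly correct on symmetric denoisers must satisfy
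\begin{equation}\label{eq:headline}
\epsilon+\sqrt{\frac{\log(nN)}{n}}\ \ge\ c\,\delta .
\end{equation}
It also gives two samplers showing that neither term can be improved, and relates the result to earlier lower bounds. Section~\ref{sec:discussion} discusses the consequences for empirical checks of the RED conditions. The proofs are in the appendices.

\medskip
\noindent\textbf{Notations and conventions.}
Vectors carry the Euclidean norm and matrices the operator norm. The dimension $n\ge4$ is even. The unit sphere of $\R^n$ is $\Sph$, and $\varsigma$ is its uniform probability measure. For a closed set $S\subset\Sph$, $S_t$ is the set of points of $\Sph$ at geodesic distance at most $t$ from $S$. Total variation distance is written $\mathrm{TV}$. By rescaling $\bx$, $\bA$ and $\by$, we take $\beta=\sigma=1$. We set
\[
\bH=\bA^\top\bA,\qquad \bQ=\bH+\tfrac12\bI_n,
\]
and fix $L\ge\max(1,\|\bH\|)$. The positive constants $c,C$ may change from line to line. They depend only on $L$ and on the parameters $r,d,B$ below, where these occur. They never depend on $n$, $N$, $\delta$ or $\epsilon$.

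\section{Bayesian readings of RED inversion}\label{sec:model}
This section recalls the RED conditions, then defines the algorithms under study and the property asked of them.

\subsection{RED with an asymmetric Jacobian}
The RED potential \cite{romano} and the RED posterior \cite{faye} are
\begin{align}
g_{\mathrm{red}}(\bx)&=\tfrac12\bx^\top(\bx-\sD(\bx)),\nonumber\\
\pi_\sD(\bx|\by)&\propto\exp[-f(\bx,\by)-g_{\mathrm{red}}(\bx)].\label{eq:red}
\end{align}
The RED conditions on $\sD$ are homogeneity (C1), differentiability (C2), Jacobian symmetry (C3), and a Jacobian of spectral radius at most one (C4). A homogeneous map that is differentiable at the origin is linear, so we read (C2) as differentiability almost everywhere. This also accommodates ReLU networks.

For $0\le\delta\le1$, let $\mathcal E_\delta$ be the set of $\frac14$-Lipschitz maps $\sE:\R^n\to\R^n$ such that $\sE(t\bx)=t\sE(\bx)$ for $t\ge0$ and
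\begin{equation}\label{eq:asym}
\|\nabla\sE(\bx)-\nabla\sE(\bx)^\top\|\le\delta\quad\text{for almost every }\bx.
\end{equation}
Our main class of denoisers is
\[
\mathcal D_\delta=\tfrac12\mathrm{Id}+\mathcal E_\delta .
\]
Its members are contractions and satisfy (C1), (C2) and (C4). Only (C3) is relaxed. For $\sD\in\mathcal D_0$, the potential $g_{\mathrm{red}}$ is strongly convex with gradient $\bx-\sD(\bx)$, which is the setting of the convergence theory in \cite{faye}. A lower bound for $\mathcal D_\delta$ applies to every larger class.

The RED unadjusted Langevin algorithm (RED-ULA) is the Euler scheme for the diffusion
\begin{align}
\dd\bX_t&=b_\by(\bX_t)\,\dd t+\sqrt2\,\dd\mathbf B_t,\label{eq:sde}\\
b_\by(\bx)&=\bA^\top\by-\bH\bx-\bx+\sD(\bx).\nonumber
\end{align}
For a contractive denoiser this diffusion has a unique invariant law $\varpi_\by$. The following elementary fact is the sampling version of the observation in \cite{reehorst}.

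\begin{proposition}\label{prop:exact}
Let $\bA$ be injective and $\sD$ be a contraction. The laws $\varpi_\by$, for $\by$ near the origin, are the posteriors of one prior if and only if $\nabla\sD$ is symmetric almost everywhere.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:exact}.
\end{proof}

This concerns one particular dynamics. We now allow all algorithms.

\subsection{Restoration procedures}
Fix a scale $R\ge\sqrt n$ for the norm of the images. A fixed signal level per pixel corresponds to $R=B\sqrt n$ with $B\ge1$ constant. Measurements and outputs lie in
\[
\mathcal Y=\{\by:\|\bA^\top\by\|\le2LR\},\quad
\mathcal K=\{\bx:\|\bx\|\le100LR\}.
\]
The ball $\mathcal K$ carries at least $99\%$ of the mass of every RED posterior considered here (Appendix~\ref{app:upper}).

A \emph{procedure} is a randomized algorithm that receives $\by\in\mathcal Y$, makes at most $N\ge1$ adaptive calls to $\sD$, and returns a point of $\mathcal K$. The law of this point is denoted $q_\sD(\cdot|\by)$. A call at $\bx\ne\mathbf0$ may return anything determined by $\sD$ on an arbitrarily small neighborhood of $\bx$. This includes $\sD(\bx)$, the full Jacobian, and higher derivatives where they exist. A call at the origin returns $\sD(\mathbf0)$. Calls can be made anywhere in $\R^n$. The procedure knows $\bA$ and $\delta$, and may perform any measurable computation for free.

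Accuracy is measured in a weak sense. We write $\mu\approx_\epsilon\mu'$ if there is a coupling of $\bX\sim\mu$ and $\bX'\sim\mu'$ with
\begin{equation}\label{eq:close}
\Prob\big(\|\bX-\bX'\|>\epsilon R\big)\le\tfrac1{10}.
\end{equation}
This holds if the Wasserstein distance of order one is at most $\epsilon R/10$. It holds with $\epsilon=0$ if $\mathrm{TV}(\mu,\mu')\le1/10$.

\subsection{Coherence and Bayesian defect}
One inequality covers the three usual kinds of Bayesian output.

\begin{definition}\label{def:coherent}
A family of laws $(\nu_\by)_{\by\in\mathcal Y}$ on $\R^n$ is \emph{coherent} if there is a function $\Lambda:\mathcal Y\to\R$, called its \emph{evidence function}, such that for all $\by,\by'\in\mathcal Y$
\begin{equation}\label{eq:coherent}
\log\int e^{\ip{\by'-\by}{\bA\bx}}\,\nu_\by(\dd\bx)\le\Lambda(\by')-\Lambda(\by).
\end{equation}
\end{definition}

The following families are coherent.
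\begin{itemize}
\item \emph{The posteriors of any prior $p$.} Equality holds in \eqref{eq:coherent} with $\Lambda(\by)=\log\int e^{\ip{\by}{\bA\bx}-\|\bA\bx\|^2/2}p(\dd\bx)$.
\item \emph{The point masses at their means.} This follows from Jensen's inequality, with the same $\Lambda$.
\item \emph{The point masses at global MAP estimates}, for any regularizer $g$, convex or not. Take $\Lambda(\by)=\max_\bx[\ip{\by}{\bA\bx}-\|\bA\bx\|^2/2-g(\bx)]$.
\end{itemize}
For point masses, \eqref{eq:coherent} is the cyclic monotonicity of Rockafellar \cite{rockafellar}, which also underlies the characterization of proximity operators in \cite{gribonval}.

\begin{definition}\label{def:defect}
A procedure has \emph{defect} $\epsilon$ on a class of denoisers if, for each $\sD$ in the class, there is a coherent family $(\nu_\by)$ with $q_\sD(\cdot|\by)\approx_\epsilon\nu_\by$ for all $\by\in\mathcal Y$. It is \emph{$\eta$-faithful} if $q_\sD(\cdot|\by)\approx_\eta\pi_\sD(\cdot|\by)$ for all $\sD\in\mathcal D_0$ and $\by\in\mathcal Y$.
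\end{definition}

The prior behind $(\nu_\by)$ may depend on $\sD$ and $\bA$ in any way. It need not be log-concave or computable, and the procedure need not know it. Faithfulness only concerns denoisers that satisfy all four RED conditions. Its role is to exclude procedures that disregard the denoiser. We need it only with a constant $\eta$, independent of $\delta$. For $\sD\in\mathcal D_0$, strong convexity keeps the RED posterior within mean squared distance $4n$ of its mode and of its mean. Both point estimates are therefore $\eta$-faithful once $R/\sqrt n$ exceeds a constant.

\section{The cost of a Bayesian model}\label{sec:main}

\subsection{Theoretical analysis}
A useful denoiser treats images differently from white noise. We model what it has learned about images as a term $\lambda\nabla\psi$ added to a base denoiser $\sD_0$.

\begin{assumption}[Support away from white noise]\label{ass:psi}
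The function $\psi:\R^n\to\R$ is positively homogeneous of degree two and has a $1$-Lipschitz gradient. For some $r\in(0,1]$, the set $S=\Sph\cap\operatorname{supp}\psi$ satisfies $\varsigma(S_r)\le1/2$.
\end{assumption}

The last condition says that, with probability at least one half, white noise makes an angle larger than $r$ with every image affected by $\psi$. The set $S$ is otherwise arbitrary. For an orthogonal matrix $\bO$, put
\[
\psi_\bO(\bx)=\psi(\bO^\top\bx),\qquad \sD^\bO_\lambda=\sD_0+\lambda\nabla\psi_\bO .
\]
We draw $\bO$ from the Haar measure. This expresses that the procedure knows these images only through the denoiser and the measurement. The measurement can point directly at the support of $\psi_\bO$, so the procedure may have no difficulty in finding that region and evaluating the denoiser there.

Fix a noise vector $\bw$ with $\|\bA^\top\bw\|\le LR$, and let $I=\lceil\sqrt n\rceil$. For an image $\bv$ with $\|\bv\|\le R$, consider its measurements at increasing contrast,
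\begin{equation}\label{eq:ray}
\by_i(\bv)=\bw+\frac iI\bA\bv\in\mathcal Y,\qquad i=0,\dots,I.
\end{equation}
Let $m_i$ be the smallest median of $\ip{\bA\bv}{\bA\bX}$ for $\bX\sim q_\sD(\cdot|\by_i(\bv))$. The \emph{response} of the procedure is
\begin{equation}\label{eq:response}
\Gamma(\sD,\bv)=\frac1{IR^2}\sum_{i=1}^Im_i .
\end{equation}
It measures how much of the true image is present in the restorations, and satisfies $|\Gamma|\le100L^2$.

\begin{theorem}\label{thm:blind}
There are constants $\lambda_*\in(0,\frac14]$ and $C$, depending only on $r$ and $L$, with the following property. Let $\sD_0:\R^n\to\R^n$ be any measurable map and let $\delta\in(0,1]$. Consider a procedure with $N$ calls and defect $\epsilon$ on $\sD_0+\mathcal E_\delta$. For every $\psi$ satisfying Assumption~\ref{ass:psi} and every $\|\bv\|\le R$, with probability at least $1-1/n$ over $\bO$,
\begin{multline}\label{eq:blind}
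\big|\Gamma(\sD^\bO_{\lambda_*},\bO\bv)-\Gamma(\sD_0,\bO\bv)\big|\\
\le\frac C\delta\bigg(\epsilon+\sqrt{\frac{\log(nN)}n}\bigg).
\end{multline}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:blind}.
\end{proof}

The change $\lambda_*\nabla\psi_\bO$ has an exactly symmetric Jacobian, and its size does not shrink with $\delta$. A procedure that must remain Bayesian under a small asymmetry thus loses its response to a symmetric change of constant size.

The proof glues many maps $\sD^\bO_\lambda$, with slightly different orientations and gains, into one member of $\sD_0+\mathcal E_\delta$. Given a measurement adapted to one piece, the procedure does not see the other pieces. Coherence nevertheless links its answers around a closed loop of measurements, and forces nearly equal responses for different gains.

For procedures with no preferred basis, the conclusion extends from the response to the whole posterior mean. Call a procedure \emph{equivariant} if replacing $(\sD,\by)$ by $(\bO\sD(\bO^\top\cdot),\bO\by)$ rotates its output law by $\bO$.

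\begin{corollary}\label{cor:linear}
In Theorem~\ref{thm:blind}, let $\bA=\bI_n$ and $\sD_0=\frac12\mathrm{Id}$. Suppose that the procedure is equivariant and that $q_{\sD_0}(\cdot|\by)\approx_\eta\pi_{\sD_0}(\cdot|\by)$ on $\mathcal Y$. Let $\kappa$ be $\eta$ plus the right-hand side of \eqref{eq:blind}, and assume $\kappa\le1$. If $(\nu_\by)$ is a coherent family attached to $\sD_0+\lambda_*\nabla\psi$ by Definition~\ref{def:defect}, then
\[
\Big\|\int\bx\,\nu_\by(\dd\bx)-\tfrac23\by\Big\|\le C\sqrt\kappa\,R\qquad\text{for }\|\by\|\le R/2 .
\]
\end{corollary}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

When $\kappa$ is small, the estimator implicit in such a procedure is close to the same linear filter for every $\psi$. We now return to general procedures and general operators.

\begin{assumption}[Informative measurements]\label{ass:A}
For some $d\in(0,1]$, one has $\operatorname{tr}(\bQ^{-1}\bH)\ge dn$.
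\end{assumption}

This holds whenever a fixed fraction of the eigenvalues of $\bH$ is bounded away from zero. It covers inpainting with a fixed proportion of observed pixels, and deblurring and super-resolution with a fixed kernel and subsampling factor.

\begin{theorem}\label{thm:lower}
Under Assumption~\ref{ass:A}, there are $\eta_0,c>0$, depending only on $d$ and $L$, such that every $\eta_0$-faithful procedure with $N$ calls and defect $\epsilon$ on $\mathcal D_\delta$ satisfies \eqref{eq:headline}. In particular, $\epsilon\le c\delta/2$ implies
\[
N\ge n^{-1}\exp(c^2\delta^2n/4).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\subsection{Two samplers that attain the bound}
The first sampler is RED-ULA,
\begin{equation}\label{eq:ula}
\bx^{(t+1)}=\bx^{(t)}+\gamma b_\by(\bx^{(t)})+\sqrt{2\gamma}\,\boldsymbol\xi^{(t)},
\end{equation}
with independent standard Gaussian vectors $\boldsymbol\xi^{(t)}$. It starts at the origin, and its last iterate is projected onto $\mathcal K$.

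\begin{proposition}\label{prop:ula}
Let $0<\gamma\le\frac14(L+1)^{-2}$ and $N=\lceil4\gamma^{-1}\log(1/\gamma)\rceil$. For all $\sD\in\mathcal D_\delta$ and $\by\in\mathcal Y$, the output of RED-ULA after $N$ steps satisfies
\[
q_\sD(\cdot|\by)\approx_\epsilon\pi_\sD(\cdot|\by),\qquad\epsilon=C(\delta+\sqrt\gamma).
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

The second sampler is the lazy random walk Metropolis chain for \eqref{eq:red} restricted to $\mathcal K$. It starts from the uniform law on $\mathcal K$ and proposes uniformly in a ball of radius $c/R$. One value of $\sD$ gives one value of $g_{\mathrm{red}}$, so each step costs one call.

\begin{proposition}\label{prop:mh}
For all $\sD\in\mathcal D_\delta$ and $\by\in\mathcal Y$, this chain is within total variation $1/10$ of $\pi_\sD(\cdot|\by)$ after $CnR^6\exp(C\delta^2R^2)$ steps.
\end{proposition}
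\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

Neither sampler uses derivatives of $\sD$. Together with Theorem~\ref{thm:lower}, they give the following picture.

\begin{corollary}\label{cor:sharp}
Let Assumption~\ref{ass:A} hold and $R=B\sqrt n$. Let $N^\star(\epsilon)$ be the least number of calls of an $\eta_0$-faithful procedure with defect $\epsilon$ on $\mathcal D_\delta$, where $\delta\in(0,1]$. If $C\delta\le\epsilon\le1/2$, then
\[
N^\star(\epsilon)\le C\epsilon^{-2}\log(1/\epsilon).
\]
If $0\le\epsilon\le c\delta$, then
\[
n^{-1}e^{c\delta^2n}\le N^\star(\epsilon)\le Cn^4e^{C\delta^2n}.
\]
\end{corollary}
\begin{proof}
For the first bound, apply Proposition~\ref{prop:ula} with $\gamma=c\epsilon^2$, both to $\mathcal D_\delta$ and to $\mathcal D_0$. The other two bounds are Theorem~\ref{thm:lower} and Proposition~\ref{prop:mh}.
\end{proof}

Hence a faithful Bayesian sampler with polynomially many calls exists exactly when $\delta=O(\sqrt{(\log n)/n})$. Above this threshold, RED-ULA already has the smallest defect that polynomially many calls allow, up to a constant factor.

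\subsection{Related lower bounds}
Lower bounds for sampling usually fix the target. Strongly log-concave targets with condition number two can be sampled with $n^{o(1)}$ first-order queries \cite{openai}, although polylogarithmically many do not suffice \cite{zhou}. Posterior sampling under general diffusion priors is intractable under a cryptographic assumption \cite{gupta}. Approximately convex functions also show a transition between polynomial and superpolynomial cost \cite{belloni,risteski}, and Proposition~\ref{prop:mh} uses the method of \cite{applegate,lovasz} for nearly log-concave densities. In Theorem~\ref{thm:lower}, by contrast, the algorithm chooses its own target, and the dynamics \eqref{eq:sde} contracts at a dimension-free rate on every instance.

The closest results in spirit come from other fields. Local filters enforce monotonicity or a Lipschitz condition on a function given by an oracle \cite{saks}, and exponential lower bounds are known for them \cite{awasthi}. In mechanism design, truthfulness is also a form of cyclic monotonicity, and black-box transformations that enforce it can be exponentially costly \cite{chawla,gergatsouli}. Hiding directions by a random rotation is a standard device in oracle complexity, see for instance \cite{woodworth}. We are not aware of an earlier lower bound that covers all priors attached to a denoiser.

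\subsection{Revisiting the RED prior and its possible repairs}
Several rules attach a prior to an asymmetric denoiser. One can keep $g_{\mathrm{red}}$, as in \cite{faye}, or take its convex envelope. One can project the residual onto gradient fields in a weighted $L^2$ space. One can also use the invariant law of \eqref{eq:sde} with the data term removed. Each rule returns the RED prior when $\sD\in\mathcal D_0$. A sampler within total variation $1/10$ of the corresponding posteriors is therefore faithful and has defect zero. By Theorem~\ref{thm:lower}, it needs $n^{-1}e^{c\delta^2n}$ calls. Proposition~\ref{prop:mh} shows that the prior of \cite{faye} already has the best possible exponent, up to a constant factor.

\section{Is approximate symmetry enough?}\label{sec:discussion}
Condition (C3) is commonly checked through the score $\|\nabla\sD-\nabla\sD^\top\|_F^2/\|\nabla\sD\|_F^2$ of \cite{reehorst}. The normalized squared asymmetries reported for DRUNet in \cite{faye} are about $0.06$ and $0.08$. For the denoisers behind Theorem~\ref{thm:lower}, the matrix $\nabla\sD-\nabla\sD^\top$ has rank at most two (Lemma~\ref{lem:glue}), and all singular values of $\nabla\sD$ are at least $1/4$. Their score is at most $32\delta^2/n$ almost everywhere. A small Frobenius score therefore gives no protection against the lower bound.

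The proofs of Propositions~\ref{prop:ula} and~\ref{prop:mh} suggest a different check. They use \eqref{eq:asym} only through
\[
\|\sD(\bx)-\nabla\sD(\bx)^\top\bx\|\le\delta\|\bx\|,
\]
whose left-hand side takes one backpropagation to evaluate at a given image.

The lower bound has three limits. It is a worst-case statement with unoptimized constants, so it does not quantify the defect for DRUNet or any other given network. It concerns algorithms that call the denoiser, as opposed to algorithms that inspect its weights. Finally, it asks that one prior explain the output on all of $\mathcal Y$. Whether one can efficiently be Bayesian only for most measurements generated by one's own prior is not settled here.

\section{Conclusion}
This work determined the cost of giving RED a Bayesian meaning when Jacobian symmetry holds only up to $\delta$. A defect of order $\delta$ is reached by plain Langevin iterations. Reducing it below a small multiple of $\delta$ takes $\exp(\Theta(\delta^2n))$ denoiser calls, up to polynomial factors, for the best possible choice of prior. The lower bound applies equally to samples, posterior means and MAP estimates. For a general guarantee, symmetry must therefore be built into the denoiser, to an accuracy of about $n^{-1/2}$. An algorithm that only calls the denoiser cannot efficiently supply it.

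\appendices

\section{Proof of Proposition~\ref{prop:exact}}\label{app:exact}
If $\nabla\sD$ is symmetric, then $\bx-\sD(\bx)=\nabla g(\bx)$ for a strongly convex $g$, and $\varpi_\by$ is the posterior \eqref{eq:post}.

Conversely, suppose that the $\varpi_\by$ are the posteriors of one prior. Then $\varpi_\by\propto e^{\ip{\bu}{\bx}}\varpi_{\mathbf0}$ with $\bu=\bA^\top\by$. Since the drift is Lipschitz, $\varpi_{\mathbf0}$ has a positive $C^1$ density $\varrho$. Put $\mathbf j=\varrho\,b_{\mathbf0}-\nabla\varrho$. The stationary Fokker--Planck equation for $\varpi_\by$ reads $\operatorname{div}(e^{\ip{\bu}{\bx}}\mathbf j)=0$, that is,
\[
\operatorname{div}\mathbf j+\ip{\bu}{\mathbf j}=0
\]
in the sense of distributions. As $\bA$ is injective, $\bu$ ranges over a neighborhood of the origin. Hence $\mathbf j=\mathbf0$ and $b_{\mathbf0}=\nabla\log\varrho$, so $\nabla\sD$ is symmetric almost everywhere.\hfill$\square$

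\section{Proof of Theorem~\ref{thm:blind}}\label{app:blind}
The proof uses three classical facts.

\emph{Extension} \cite{wells,legruyer}. Let $Z\subset\R^n$, and let $a:Z\to\R$ and $\mathbf g:Z\to\R^n$ satisfy, for all $\bz,\bz'\in Z$,
\begin{equation}\label{eq:whitney}
\begin{aligned}
\|\mathbf g(\bz')-\mathbf g(\bz)\|&\le K\|\bz'-\bz\|,\\
|a(\bz')-a(\bz)-\ip{\mathbf g(\bz)}{\bz'-\bz}|&\le K\|\bz'-\bz\|^2 .
\end{aligned}
\end{equation}
Then there is a function $\Psi$ on $\R^n$ with a $5K$-Lipschitz gradient such that $\Psi=a$ and $\nabla\Psi=\mathbf g$ on $Z$. The constant does not depend on the dimension.

\emph{Concentration} \cite{ledoux}. A $K$-Lipschitz function of a uniform point on the unit sphere of $\R^{n-1}$ deviates from its mean by $t$ or more with probability at most $2\exp(-cnt^2/K^2)$, with $c$ absolute.

\emph{Heat flow} \cite{bgl}. Let $\Delta$ be the Laplace--Beltrami operator of $\Sph$, and $P_t=\exp(t\Delta/(n-1))$. Since $\Sph$ has Ricci curvature $n-2$, $P_t$ multiplies geodesic Lipschitz constants by at most $e^{-t/2}$. Moreover $P_t\phi(\bz)=\E\,\phi(\mathbf W_t\bz)$, where $\mathbf W_t$ is a suitably scaled Brownian motion on the rotation group.

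We may assume that $S$ is not empty, since otherwise $\psi=0$.

\subsection{The response is an increment of the evidence}

\begin{lemma}\label{lem:evidence}
Let $(q_\by)_{\by\in\mathcal Y}$ be laws on $\mathcal K$ with $q_\by\approx_\epsilon\nu_\by$, where $(\nu_\by)$ is coherent with evidence function $\Lambda$.

(i) Let $\by,\by'\in\mathcal Y$ and $\bu=\bA^\top(\by'-\by)$. If $q_\by\{\bx:\ip{\bu}{\bx}\ge a\}\ge1/4$, then
\[
\Lambda(\by')-\Lambda(\by)\ge a-\epsilon R\|\bu\|-2 .
\]

(ii) Let $\sD$ be a denoiser such that $\mathrm{TV}(q_\by,q_\sD(\cdot|\by))\le1/4$ at each of the measurements \eqref{eq:ray}. Then
\[
\Big|\Gamma(\sD,\bv)-\frac{\Lambda(\bw+\bA\bv)-\Lambda(\bw)}{R^2}\Big|\le C(\epsilon+n^{-1/2}).
\]
\end{lemma}
\begin{proof}
(i) By \eqref{eq:close}, the set $\{\ip{\bu}{\bx}\ge a-\epsilon R\|\bu\|\}$ has $\nu_\by$-mass at least $\frac14-\frac1{10}>e^{-2}$. Insert this in \eqref{eq:coherent}.

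(ii) Write $\by_i=\by_i(\bv)$, so that $\bA^\top(\by_{i+1}-\by_i)=\bH\bv/I$. Under $q_{\by_i}$, each of the events $\ip{\bH\bv}{\bx}\ge m_i$ and $\ip{\bH\bv}{\bx}\le m_i$ has probability at least $1/4$. Apply (i) from $\by_i$ to $\by_{i+1}$ and from $\by_{i+1}$ to $\by_i$. With $s=\epsilon LR^2/I+2$, this gives
\[
\frac{m_i}I-s\le\Lambda(\by_{i+1})-\Lambda(\by_i)\le\frac{m_{i+1}}I+s .
\]
Sum over $i=0,\dots,I-1$ and divide by $R^2$. The error is at most $\epsilon L+2I/R^2+|m_I-m_0|/(IR^2)$. The claim follows from $|m_i|\le100L^2R^2$ and $R^2\ge n$.
\end{proof}

\subsection{A function that detects the orientation}
Let $\bJ$ be a Haar-random conjugate of a fixed orthogonal matrix whose square is $-\bI_n$. Such a matrix exists because $n$ is even. For fixed $\bz\in\Sph$, the vector $\bJ\bz$ is uniform on the unit sphere of $\bz^\perp$. The matrices
\[
\bU_\alpha=\cos\alpha\,\bI_n+\sin\alpha\,\bJ
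\]
form a group of rotations. For $|\alpha|\le\pi$, $\bU_\alpha$ moves every point of $\Sph$ by geodesic distance $|\alpha|$.

\begin{lemma}\label{lem:F}
There is a function $F$, independent of $\bJ$, whose gradient is bounded by $C$ and $C$-Lipschitz on the unit ball, with the following property. Put
\[
G(\bz)=\ip{\nabla F(\bz)}{\bJ\bz},\qquad\mu(\bz,\alpha)=\E_\bJ\,G(\bU_\alpha\bz).
\]
Then $\mu(\bz,0)=0$ for all $\bz\in\Sph$, and
\begin{equation}\label{eq:drift}
|\mu(\bz,\alpha)|\ge|\alpha|/8\qquad\text{for }\bz\in S_{r/4},\ |\alpha|\le r/4 .
\end{equation}
\end{lemma}
\begin{proof}
The sets $S_{r/2}$ and $\Sph\setminus S_r$ are at Euclidean distance at least $r/\pi$. Prescribe $(a,\mathbf g)=(1,\mathbf0)$ on the first and $(0,\mathbf0)$ on the second. Then \eqref{eq:whitney} holds with $K=\pi^2/r^2$. Compose the extension with a fixed smooth map $\R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. The resulting function $\phi$ equals $1$ on $S_{r/2}$ and has mean at most $\varsigma(S_r)\le1/2$ on $\Sph$. Its gradient is bounded by $C$ and $C$-Lipschitz on the unit ball.

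Choose $T$, depending only on $r$, such that the oscillation of $P_T\phi$ on $\Sph$ is at most $1/4$. Then $P_T\phi\le3/4$. Define
\[
F(\bx)=\int_0^T\E\,\phi(\mathbf W_t\bx)\,\dd t .
\]
As an integral of rotated copies of $\phi$, it has the stated gradient bounds. On $\Sph$ one has $\Delta F=(n-1)(P_T\phi-\phi)$, and so
\[
\Delta F\le-(n-1)/4\qquad\text{on }S_{r/2}.
\]

Let $M_\alpha F(\bz)=\E_\bJ F(\bU_\alpha\bz)$ be the mean of $F$ over the geodesic sphere of radius $|\alpha|$ around $\bz$. It is even in $\alpha$, and $\mu(\bz,\alpha)=\partial_\alpha M_\alpha F(\bz)$. Thus $\mu$ is odd in $\alpha$. Let $\bz\in S_{r/4}$ and $0<\alpha\le r/4$. The geodesic ball of radius $\alpha$ around $\bz$ lies in $S_{r/2}$, and the divergence theorem gives
\begin{align*}
\mu(\bz,\alpha)&=\frac{\int_0^\alpha M_s(\Delta F)(\bz)\sin^{n-2}s\,\dd s}{\sin^{n-2}\alpha}\\
&\le-\frac{n-1}4\,\frac{\int_0^\alpha\sin^{n-2}s\cos s\,\dd s}{\sin^{n-2}\alpha}
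=-\frac{\sin\alpha}4 .
\end{align*}
This implies \eqref{eq:drift}.
\end{proof}

\subsection{Gluing symmetric maps}
Let $P\ge1$ be an integer and $h=r/(4P)$. Define $\mathcal G=\mathcal G(\bJ)$ as the set of $\bz\in\Sph$ such that
\begin{gather}
|\ip{\nabla\psi(\bz)}{\bJ\bz}|<h,\label{eq:G1}\\
|G(\bU_{lh}\bz)-\mu(\bz,lh)|<h/32,\quad l=-P,\dots,P.\label{eq:G2}
\end{gather}
It is an open subset of $\Sph$. For fixed $\bz$ and with $\bu=\bJ\bz$,
\[
G(\bU_\alpha\bz)=\ip{\nabla F(\bz\cos\alpha+\bu\sin\alpha)}{\bu\cos\alpha-\bz\sin\alpha}
\]
is a $C$-Lipschitz function of $\bu$. The quantity inside the absolute value in \eqref{eq:G1} is centered and $1$-Lipschitz in $\bu$, because $\|\nabla\psi\|\le1$ on $\Sph$. By concentration, for every fixed $\bz\in\Sph$,
\begin{equation}\label{eq:good}
\Prob_\bJ(\bz\notin\mathcal G)\le CPe^{-cnh^2}.
\end{equation}
For $j=0,\dots,P$, set
\[
\psi_j(\bx)=\psi(\bU_{jh}\bx),\qquad Z_j=\{\bz\in\Sph:\bU_{jh}\bz\in\mathcal G\}.
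\]

\begin{lemma}\label{lem:glue}
There are $\lambda_*\in(0,\frac14]$ and $c_0>0$, depending only on $r$, such that the following holds for every value of $\bJ$. Let $\lambda,\lambda'\in[0,\lambda_*]$ with $|\lambda-\lambda'|\le c_0\delta$, and put $\lambda_j=\lambda+(\lambda'-\lambda)j/P$. Then there is $\sE\in\mathcal E_\delta$ such that, for $j=0,\dots,P$,
\begin{equation}\label{eq:glue}
\sE(\bx)=\lambda_j\nabla\psi_j(\bx)\qquad\text{whenever }\bx/\|\bx\|\in Z_j .
\end{equation}
Moreover $\nabla\sE-\nabla\sE^\top$ has rank at most two almost everywhere.
\end{lemma}
\begin{proof}
Let $Z_j^\circ=\{\bz\in Z_j:\bU_{jh}\bz\in S_{r/4}\}$. If $\bz\in Z_j\setminus Z_j^\circ$, then $\bU_{ih}\bz\notin S$ for all $i=0,\dots,P$, since $|i-j|h\le r/4$. In that case all the $\psi_i$ vanish near $\bz$.

\emph{Step 1: separation.} Let $\bz\in Z_j^\circ$ and $\bz'\in Z_i$ with $i\ne j$, and put $\alpha=(i-j)h$. Apply \eqref{eq:drift} and \eqref{eq:G2} at the point $\bU_{jh}\bz$ with $l=i-j$. Apply \eqref{eq:G2} at the point $\bU_{ih}\bz'$ with $l=0$. This gives
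\[
|G(\bU_{ih}\bz)|\ge\frac{|\alpha|}8-\frac h{32},\qquad|G(\bU_{ih}\bz')|\le\frac h{32}.
\]
The two values differ by at least $|\alpha|/16$, and $G$ is $C$-Lipschitz on $\Sph$. Therefore
\begin{equation}\label{eq:sep}
\|\bz-\bz'\|\ge c\,|i-j|\,h .
\end{equation}

\emph{Step 2: a common potential.} On $Z_j$ prescribe $(a,\mathbf g)=(\psi_j,\nabla\psi_j)$. We claim that for $\bz\in Z_j$ and $\bz'\in Z_i$,
\begin{equation}\label{eq:jets}
\begin{aligned}
\|\nabla\psi_i(\bz)-\nabla\psi_j(\bz)\|&\le C\|\bz-\bz'\|,\\
|\psi_i(\bz)-\psi_j(\bz)|&\le C\|\bz-\bz'\|^2 .
\end{aligned}
\end{equation}
If $i=j$ or $\bz\notin Z_j^\circ$, both left-hand sides vanish. Otherwise let $\alpha=(i-j)h$. Since $\|\bU_{ih}-\bU_{jh}\|\le|\alpha|$, the first left-hand side is at most $2|\alpha|$. The function $s\mapsto\psi(\bU_s\bU_{jh}\bz)$ has a $2$-Lipschitz derivative. By \eqref{eq:G1}, this derivative is at most $h\le|\alpha|$ in absolute value at $s=0$. The second left-hand side is thus at most $2\alpha^2$. Now \eqref{eq:sep} gives \eqref{eq:jets}.

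Taking $\bz'=\bz$ in \eqref{eq:jets} shows that the prescription is consistent where the sets $Z_j$ overlap. Since $\psi_i$ has a $1$-Lipschitz gradient, \eqref{eq:jets} also gives \eqref{eq:whitney} on $\bigcup_jZ_j$ with $K=C$. Let $\Psi$ be the extension, with $\Psi=0$ if the union is empty. Both $\Psi$ and $\nabla\Psi$ are bounded by $C$ on the unit ball. Put $\Phi(\bx)=\|\bx\|^2\Psi(\bx/\|\bx\|)$. On $\Sph$,
\[
\nabla\Phi(\bz)=\nabla\Psi(\bz)+\big(2\Psi(\bz)-\ip{\nabla\Psi(\bz)}{\bz}\big)\bz
\]
is bounded by $C$ and $C$-Lipschitz. Being positively homogeneous, $\nabla\Phi$ is $C$-Lipschitz on $\R^n$. Also $\Phi=\psi_j$ on the open cone generated by $Z_j$.

\emph{Step 3: a slowly varying gain.} Define $\ell=\lambda_j$ on $Z_j^\circ$. By \eqref{eq:sep}, these sets are disjoint and $\ell$ is $C|\lambda-\lambda'|$-Lipschitz on their union. Extend it to a function $\Sph\to[0,\lambda_*]$ with the same Lipschitz constant, and set
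\[
\sE(\bx)=\ell(\bx/\|\bx\|)\,\nabla\Phi(\bx),\qquad\sE(\mathbf0)=\mathbf0 .
\]
Then \eqref{eq:glue} holds on $Z_j^\circ$ by construction, and on $Z_j\setminus Z_j^\circ$ because both sides vanish. The map $\sE$ is positively homogeneous and Lipschitz. Almost everywhere, its Jacobian is the sum of the symmetric matrix $\ell\,\nabla^2\Phi$, of norm at most $C\lambda_*$, and a matrix of rank at most one and norm at most $C|\lambda-\lambda'|$. For small enough $\lambda_*$ and $c_0$, we get $\sE\in\mathcal E_\delta$.
\end{proof}

\subsection{Closing the loop}\begin{proof}[Proof of Theorem~\ref{thm:blind}]
Let $h_0=C_1\sqrt{\log(nN)/n}$, where $C_1\ge1$ is fixed below. If $h_0>\min(\delta,r/4)$, then \eqref{eq:blind} follows from $|\Gamma|\le100L^2$. Otherwise take $P=\lfloor r/(4h_0)\rfloor$. Then $h_0\le h\le2h_0$, and both $P$ and $1/\delta$ are at most $\sqrt n$.

Draw $\bO$ and $\bJ$ independently and set $\bO_j=\bO\bU_{-jh}$. Conditionally on $\bJ$, the matrix $\bO_j$ has the Haar distribution. Hence, for each $j$, \emph{$\bO_j$ is independent of $\bJ$}. Fix $\lambda,\lambda'$ as in Lemma~\ref{lem:glue}, and define
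\[
\widetilde\sD(\bx)=\sD_0(\bx)+\bO\sE(\bO^\top\bx),\qquad\sD^{(j)}=\sD^{\bO_j}_{\lambda_j}.
\]
Then $\widetilde\sD\in\sD_0+\mathcal E_\delta$. By \eqref{eq:glue}, $\widetilde\sD$ coincides with $\sD^{(j)}$ on the open cone
\[
\mathcal C_j=\{\bx\ne\mathbf0:\bO_j^\top\bx/\|\bx\|\in\mathcal G\}.
\]

\emph{Step 1: each run sees one piece.} For $0\le j\le P$ and $0\le i\le I$, run the procedure with the denoiser $\sD^{(j)}$ and the measurement $\by_i(\bO_j\bv)$. Call this run \emph{safe} if all its nonzero query points lie in $\mathcal C_j$ and its output $\bX$ satisfies
\begin{equation}\label{eq:tangent}
|\ip{\bJ\bv}{\bO_j^\top\bH\bX}|\le100L^2R^2h .
\end{equation}
The run depends only on $\bO_j$ and on the internal randomness, so it is independent of $\bJ$. Apply \eqref{eq:good} to each query, and concentration to \eqref{eq:tangent}, using $\|\bH\bX\|\le100L^2R$. The run is unsafe with probability at most
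\[
p=CNPe^{-cnh^2}.
\]
Call $(\bO,\bJ)$ \emph{good} if each of these runs is safe with conditional probability at least $3/4$. By Markov's inequality, $(\bO,\bJ)$ fails to be good with probability at most $4(P+1)(I+1)p$.

Fix a good pair. A safe run receives the same answers from $\widetilde\sD$ as from $\sD^{(j)}$. It therefore makes the same calls and returns the same output when $\widetilde\sD$ is used instead. Consequently,
\begin{equation}\label{eq:tv}
\mathrm{TV}\big(q_{\widetilde\sD}(\cdot|\by),q_{\sD^{(j)}}(\cdot|\by)\big)\le\tfrac14\quad\text{at }\by=\by_i(\bO_j\bv).
\end{equation}
At these measurements, \eqref{eq:tangent} also holds with probability at least $3/4$ under $q_{\widetilde\sD}$. Let $\Lambda$ be the evidence function of a coherent family attached to $\widetilde\sD$, and put $\by^{(j)}=\bw+\bA\bO_j\bv$.

\emph{Step 2: the evidence is almost constant along the arc.} For $0\le j,j\pm1\le P$, the vector $\bu=\bA^\top(\by^{(j\pm1)}-\by^{(j)})$ equals
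\[
\bH\bO_j\big((\cos h-1)\bv\mp\sin h\,\bJ\bv\big).
\]
So $\|\bu\|\le LRh$, and \eqref{eq:tangent} implies $\ip{\bu}{\bX}\ge-CR^2h^2$. Apply Lemma~\ref{lem:evidence}(i) in both directions to get
\[
|\Lambda(\by^{(j+1)})-\Lambda(\by^{(j)})|\le CR^2h(h+\epsilon)+2 .
\]
Since $Ph\le1$ and $R^2h^2\ge1$, summing over $j$ yields
\begin{equation}\label{eq:arc}
|\Lambda(\by^{(P)})-\Lambda(\by^{(0)})|\le CR^2(h+\epsilon).
\end{equation}

\emph{Step 3: the two rays.} By \eqref{eq:tv} and Lemma~\ref{lem:evidence}(ii), for $j=0$ and $j=P$,
\[
\Big|\Gamma(\sD^{(j)},\bO_j\bv)-\frac{\Lambda(\by^{(j)})-\Lambda(\bw)}{R^2}\Big|\le C(\epsilon+h).
\]
Combined with \eqref{eq:arc}, this shows that for every good pair
\begin{equation}\label{eq:link}
\big|\Gamma(\sD^{\bO}_{\lambda},\bO\bv)-\Gamma(\sD^{\bO_P}_{\lambda'},\bO_P\bv)\big|\le C(\epsilon+h).
\end{equation}
The glued denoiser no longer appears in this inequality.

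\emph{Step 4: chaining the gains.} Let $M\le C/\delta$ be a positive even integer with $\lambda_*/M\le c_0\delta$, and put $\tau_k=k\lambda_*/M$. Use \eqref{eq:link} with
\[
(\lambda,\lambda')=(\tau_{2k},\tau_{2k+1})\ \text{ and }\ (\lambda,\lambda')=(\tau_{2k+2},\tau_{2k+1})
\]
for $0\le k<M/2$. These $M$ inequalities alternate between the orientations $\bO$ and $\bO_P$, and connect $\sD^\bO_0=\sD_0$ to $\sD^\bO_{\lambda_*}$. They all hold except with probability at most
\[
4M(P+1)(I+1)p\le Cn^2N(nN)^{-cC_1^2}.
\]
The constants $c,C$ in this bound do not depend on $C_1$. It is therefore at most $1/n$ for a large enough $C_1$. Adding the $M$ inequalities gives \eqref{eq:blind}.
\end{proof}

\section{Proofs of Corollary~\ref{cor:linear} and Theorem~\ref{thm:lower}}\label{app:lower}
Both proofs take $\bw=\mathbf0$ and $\sD_0=\frac12\mathrm{Id}$. The posterior $\pi_{\sD_0}(\cdot|\by)$ is Gaussian, with mean $\bQ^{-1}\bA^\top\by$ and covariance $\bQ^{-1}\preceq2\bI_n$.

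\begin{proof}[Proof of Corollary~\ref{cor:linear}]
By equivariance, the left-hand side of \eqref{eq:blind} does not depend on $\bO$. So \eqref{eq:blind} holds with $\bO=\bI_n$ for every $\|\bv\|\le R$. The Gaussian posteriors have evidence function $\|\by\|^2/3$. Let $\Lambda$ be the evidence function of $(\nu_\by)$. Applying Lemma~\ref{lem:evidence}(ii) to each of the two denoisers gives
\[
\big|\Lambda(\by)-\Lambda(\mathbf0)-\|\by\|^2/3\big|\le C\kappa R^2,\qquad\|\by\|\le R .
\]
Let $\|\by\|,\|\bu\|\le R/2$. By \eqref{eq:coherent}, $\nu_\by$ has a mean $\bar\bx$, and Jensen's inequality gives $\ip{\bu}{\bar\bx}\le\Lambda(\by+\bu)-\Lambda(\by)$. Hence
\[
\ip{\bu}{\bar\bx-\tfrac23\by}\le\|\bu\|^2/3+C\kappa R^2 .
\]
Choose $\bu$ of norm $\sqrt\kappa R/2$ in the direction of $\bar\bx-\frac23\by$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume that $\delta>0$. We may also assume that $n$ exceeds any given constant, since otherwise \eqref{eq:headline} holds for a small enough $c$. Let $\be_1$ be the first basis vector, and take
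\[
r=d/8,\quad\bv=R\be_1,\quad\psi(\bx)=\tfrac18\big(\ip{\be_1}{\bx}-r\|\bx\|\big)_+^2 .
\]
This function is continuously differentiable and homogeneous of degree two. Where it is positive, and with $\bz=\bx/\|\bx\|$, its Hessian is
\[
\tfrac14(\be_1-r\bz)(\be_1-r\bz)^\top-\tfrac r4(z_1-r)(\bI_n-\bz\bz^\top),
\]
which has norm at most one. Furthermore $S=\{\bz\in\Sph:z_1\ge r\}$, so $S_r$ lies in a hemisphere. Thus Assumption~\ref{ass:psi} holds.

Put $\be=\bO\be_1$. The variable $\ip{\be}{\bQ^{-1}\bH\be}$ lies in $[0,1]$ and has mean at least $d$. It is therefore at least $d/2$ with probability at least $d/2>1/n$. Fix $\bO$ for which both this bound and \eqref{eq:blind} hold, and write $\sD_1=\sD^\bO_{\lambda_*}\in\mathcal D_0$.

By Euler's identity, the RED potential of $\sD_1$ is $\|\bx\|^2/4-\lambda_*\psi_\bO(\bx)$. The RED posteriors of $\sD_0$ and $\sD_1$ thus have evidence functions $\Lambda_0,\Lambda_1$ with difference
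\[
\Xi(\by)=\Lambda_1(\by)-\Lambda_0(\by)=\log\int e^{\lambda_*\psi_\bO}\,\dd\pi_{\sD_0}(\cdot|\by).
\]
At $\by=R\bA\be$, a sample $\bX$ from $\pi_{\sD_0}(\cdot|\by)$ satisfies $\E\ip{\be}{\bX}\ge dR/2$ and $\E\|\bX\|\le R+\sqrt{2n}\le3R$. So $\E[\ip{\be}{\bX}-r\|\bX\|]\ge dR/8$, and Jensen's inequality gives
\[
\Xi(R\bA\be)\ge\lambda_*\E\,\psi_\bO(\bX)\ge\lambda_*d^2R^2/512 .
\]
At $\by=\mathbf0$, the variable $\ip{\be}{\bX}$ is a centered Gaussian of variance at most two, and $\psi_\bO(\bX)\le\ip{\be}{\bX}^2/8$. Hence $\Xi(\mathbf0)\le1$.

By faithfulness, Lemma~\ref{lem:evidence}(ii) applies to $\sD_0$ and to $\sD_1$, with their RED posteriors as the coherent families and $\eta_0$ in place of $\epsilon$. It gives
\[
\Gamma(\sD_1,R\be)-\Gamma(\sD_0,R\be)\ge\frac{\lambda_*d^2}{512}-C(\eta_0+n^{-1/2}).
\]
For small $\eta_0$ and large $n$, the right-hand side is at least $\lambda_*d^2/1024$. Comparing with \eqref{eq:blind} proves \eqref{eq:headline}.
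\end{proof}

\section{Proofs of Propositions~\ref{prop:ula} and~\ref{prop:mh}}\label{app:upper}
Write $\sD=\frac12\mathrm{Id}+\sE$, $b=b_\by$, and $\pi=\pi_\sD(\cdot|\by)\propto e^{-V}$, where
\[
V(\bx)=\tfrac12\bx^\top\bQ\bx-\ip{\bA^\top\by}{\bx}-\tfrac12\bx^\top\sE(\bx).
\]
The drift $b$ is $(L+1)$-Lipschitz and satisfies
\begin{equation}\label{eq:mono}
\ip{b(\bx)-b(\bx')}{\bx-\bx'}\le-\tfrac14\|\bx-\bx'\|^2 .
\end{equation}
The function $V$ is locally Lipschitz. Homogeneity gives $\nabla\sE(\bx)\bx=\sE(\bx)$ wherever $\sE$ is differentiable. At such points $\nabla V+b=\frac12(\nabla\sE-\nabla\sE^\top)\bx$, so
\begin{equation}\label{eq:resid}
\|\nabla V(\bx)+b(\bx)\|\le\delta\|\bx\|/2 .
\end{equation}
We also have $\|\nabla V(\bx)\|\le(L+1)\|\bx\|+2LR$ and $\ip{\bx}{\nabla V(\bx)}\ge\|\bx\|^2/4-2LR\|\bx\|$. Integration by parts gives $\E_\pi\ip{\bX}{\nabla V(\bX)}=n$. Therefore
\begin{equation}\label{eq:moment}
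(\E_\pi\|\bX\|^2)^{1/2}\le8LR+2\sqrt n\le10LR,
\end{equation}
and $\pi(\mathcal K)\ge99/100$.

\begin{proof}[Proof of Proposition~\ref{prop:ula}]
Let $(\bY_t)$ be a stationary weak solution, with law $\pi$, of $\dd\bY_t=-\nabla V(\bY_t)\dd t+\sqrt2\,\dd\mathbf B_t$. Drive \eqref{eq:ula} by the increments of the same Brownian motion, and let $\|\cdot\|_2$ denote the root mean square norm. By \eqref{eq:moment}, $\|\bY_{t+s}-\bY_t\|_2\le CR\sqrt\gamma$ for $0\le s\le\gamma$. Together with \eqref{eq:resid}, this gives
\[
\Big\|\int_0^\gamma\big[\nabla V(\bY_{t+s})+b(\bY_t)\big]\dd s\Big\|_2\le C\gamma R(\delta+\sqrt\gamma).
\]
By \eqref{eq:mono} and the bound on $\gamma$, the map $\mathrm{Id}+\gamma b$ is $(1-\gamma/8)$-Lipschitz. So $e_k=\|\bx^{(k)}-\bY_{k\gamma}\|_2$ obeys
\[
e_{k+1}\le(1-\gamma/8)e_k+C\gamma R(\delta+\sqrt\gamma),\qquad e_0\le10LR .
\]
Since $(1-\gamma/8)^N\le\sqrt\gamma$, we get $e_N\le CR(\delta+\sqrt\gamma)$. When $\bY_{N\gamma}\in\mathcal K$, projecting $\bx^{(N)}$ onto $\mathcal K$ does not increase the distance between the two. Markov's inequality now gives \eqref{eq:close}.
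\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mh}]
We first show that $V$ is nearly convex on $\mathcal K$. Let $\bx,\bx'\in\mathcal K$, $l=\|\bx-\bx'\|$ and $\varphi(s)=V(\bx+s(\bx'-\bx))$. For almost every pair $(\bx,\bx')$, \eqref{eq:mono} and \eqref{eq:resid} give
\[
\varphi'(t)-\varphi'(s)\ge(t-s)l^2/4-100LR\delta l
\]
for almost all $s<t$ in $[0,1]$. The quantity $(1-s)\varphi(0)+s\varphi(1)-\varphi(s)$ is $s(1-s)$ times the difference between the averages of $\varphi'$ on $[s,1]$ and on $[0,s]$. It is thus at least $s(1-s)(l^2/8-100LR\delta l)$. Minimizing over $l$ gives
\begin{equation}\label{eq:nearconvex}
\varphi(s)\le(1-s)\varphi(0)+s\varphi(1)+\omega,\qquad\omega=C\delta^2R^2 .
\end{equation}
By continuity, this holds for all $\bx,\bx'\in\mathcal K$.

Let $\bar\pi$ be $\pi$ conditioned on $\mathcal K$. For every measurable partition $(T_1,T_2,T_3)$ of $\mathcal K$ with $T_1$ and $T_2$ at distance at least $t$,
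\begin{equation}\label{eq:iso}
\bar\pi(T_3)\ge\frac{t\,e^{-\omega}}{\operatorname{diam}\mathcal K}\min\{\bar\pi(T_1),\bar\pi(T_2)\}.
\end{equation}
Indeed, the localization lemma \cite{lovasz} reduces \eqref{eq:iso} to the same inequality on a segment, with $e^{-V}$ multiplied by a log-concave weight. There it holds without the factor $e^{-\omega}$ for any log-concave density \cite{lovasz}. By \eqref{eq:nearconvex}, on a segment $V$ exceeds its convex envelope by at most $\omega$, which costs that factor.

The function $V$ is $CR$-Lipschitz on $\mathcal K$. For a small enough proposal radius $s=c/R\le1$, every proposal in $\mathcal K$ is accepted with probability at least $1/2$. Since $\mathcal K$ has radius at least $100\sqrt n$, it contains at least a quarter of each proposal ball. Two proposal balls with centers at distance at most $t=s/(8\sqrt n)$ share at least $7/8$ of their volume. The two lazy transition laws then overlap by at least $1/32$.

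Given a measurable $T\subset\mathcal K$, let $T_1$ be the set of points of $T$ from which the chain leaves $T$ with probability below $1/64$. Define $T_2$ likewise for $\mathcal K\setminus T$, and let $T_3$ be the rest. By the overlap bound, $T_1$ and $T_2$ are at distance at least $t$. By reversibility, the stationary flow out of $T$ is at least $\bar\pi(T_3)/128$. Either $T_3$ contains half the mass of $T$ or of its complement, or $T_1$ and $T_2$ contain half of these masses and we use \eqref{eq:iso}. In both cases the conductance $\chi$ satisfies
\[
\chi\ge c\,e^{-\omega}/(R^2\sqrt n).
\]
The uniform initial law has density at most $M=e^{CR^2}$ with respect to $\bar\pi$. After $N$ steps, a lazy reversible chain is within total variation $\sqrt M(1-\chi^2/2)^N$ of its stationary law \cite{lovasz}. This is at most $1/20$ for $N\ge CnR^6e^{2\omega}$. Finally, $\mathrm{TV}(\bar\pi,\pi)\le1/100$.
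\end{proof}

\end{document}
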